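# Halfspaces of $S_4$ Graphs: Structure, Tight Query Bounds, and $\ell_1$ Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor of three, the query complexity of learning geodesic halfspaces on every unweighted graph that satisfies the separation axiom $S_4$. For these graphs this closes the gap left by Thiessen and Gärtner: their general upper bound is always tight up to a constant, whereas their lower bound is not. The result follows from a structure theorem, which states that the halfspaces cutting a given edge form Boolean cubes glued at one common point. The same theorem shows that every unweighted $S_4$ graph embeds into $\ell_1$ with distortion at most seven, and isometrically if its convexity is join-hull commutative. It also yields polynomial-time algorithms for empirical risk minimisation and for counting halfspaces.

## 1 Introduction

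We classify the halfspaces that cut an edge of an unweighted $S_4$ graph. In such a graph, as in Euclidean space, any two disjoint convex sets are separated by a halfspace. Thiessen and Gärtner [2021] proposed separation axioms as a way to understand the number $\mathrm{qc}(G)$ of vertex queries needed to identify a halfspace. For $S_4$ graphs they obtained

$$\max\{h(G),\ \log d(G),\ r(G)-1\}\ \le\ \mathrm{qc}(G)\ \le\ h(G)+\lceil\log d(G)\rceil+w(G). \tag{1}$$

Here $h(G)$ is the minimum hull set size, $d(G)$ the diameter, and $r(G)$ the Radon number. The parameter $w(G)$ counts certain vertices equidistant from the two ends of an edge. They left the gap between $r(G)$ and $w(G)$ open and matched the bounds for particular families, such as trees and weakly median graphs.

We show that the right-hand side of (1) is at most $4\,\mathrm{qc}(G)$ on **every** unweighted $S_4$ graph. The difficulty is that a lower bound requires many halfspaces, while the structure of $S_4$ graphs has been understood only within classes such as the bipartite and the weakly modular graphs [Chepoi, 1994]. We obtain the required structure from the axiom alone. It also answers a broader question, namely how much geometry separation forces on a graph: the metric of every unweighted $S_4$ graph is within a universal constant of an $\ell_1$ metric.

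Section 2 fixes the terminology. In Section 3 we prove the structure theorem and derive the query bounds, the embeddings, and the algorithms. Section 4 compares the results with earlier work and shows that the query bound needs both $S_4$ and unit edge weights. Section 5 lists open problems.

## 2 Convexity spaces

We use standard notions of convexity theory [van de Vel, 1993]. Unless stated otherwise, $G=(V,E)$ is finite, connected, undirected, and unweighted, with $n\ge2$ vertices and shortest path distance $d$. We write $\log$ for the binary logarithm.

The *interval* $I(x,y)$ consists of the vertices on shortest $x$-$y$-paths. A set is *convex* if it contains the interval between any two of its vertices, and $\sigma(X)$ is the smallest convex superset of $X$. A *halfspace* is a convex set with convex complement. The graph is $S_4$ if for all disjoint convex sets $X,Y$ some halfspace contains $X$ and avoids $Y$. It is $S_3$ if this holds whenever $|Y|=1$.

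A *hull set* is a set $X$ with $\sigma(X)=V$. A *Radon partition* of a set splits it into two parts with intersecting hulls, and $r(G)$ is the least $r$ such that all sets of size $r$ have one. The *query complexity* $\mathrm{qc}(G)$ is the least worst-case number of adaptive queries "is $v\in H$?" with which a deterministic learner identifies an unknown halfspace $H$.

The *ray* $a/b$ is $\{v\mid a\in I(b,v)\}$. An edge $ab$ partitions $V$ into $a/b$, $b/a$, and $W_{=ab}=\{v\mid d(a,v)=d(b,v)\}$. Let $\mathcal H_{ab}$ be the family of halfspaces that contain $a$ but not $b$. Convexity of both sides gives the following fact.

**(R)** Every member of $\mathcal H_{ab}$ contains $a/b$ and avoids $b/a$. Hence a vertex on which two members disagree lies in $W_{=ab}$.

Following Thiessen and Gärtner [2021], let $\hat W_{=ab}=V\setminus(\sigma(a/b)\cup\sigma(b/a))$. Let $W^*_{=ab}$ consist of those $v\in\hat W_{=ab}$ for which $I(a,v)\cap I(b,v)$ contains no other vertex of $\hat W_{=ab}$. Then $w(G)=\max_{ab\in E}|W^*_{=ab}|$.

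The next lemma is due to Chepoi [1994, 2024]. We include a proof for completeness.

**Lemma 1.** *In an $S_3$ graph, all intervals are convex.*

*Proof.* Let $I(u,v)$ be a non-convex interval with $d(u,v)$ minimum. There are $x,y\in I(u,v)$ and a neighbour $z\in I(x,y)\setminus I(u,v)$ of $x$. Since $I(u,y)$ and $I(v,y)$ lie in $I(u,v)$, we have $x\notin\{u,v\}$. Since $z\notin I(u,v)$, we may assume $d(u,z)>d(u,x)$, that is, $u\in x/z$. By minimality $I(x,v)$ is convex, so some halfspace contains it and avoids $z$. By (R) this halfspace contains $u$. It therefore contains $I(u,v)$ and hence $z$, a contradiction. $\square$

## 3 Halfspaces of $S_4$ graphs

Throughout this section, $G$ is an unweighted $S_4$ graph. We first describe $\mathcal H_{ab}$ (Theorem 6). From this we derive the query complexity (Theorem 7), the embeddings (Theorems 12 and 13), and the algorithms (Proposition 14).

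### 3.1 Halfspaces that cut a given edge

Fix an edge $ab$ and write $A=a/b$, $B=b/a$, and $W=W_{=ab}$. Complementation maps $\mathcal H_{ab}$ to $\mathcal H_{ba}$, so every statement below has a counterpart with $a$ and $b$ exchanged.

Let $u\in W$ and $y\in I(a,u)$. Then
$$d(a,y)+d(y,u)=d(b,u)\le d(b,y)+d(y,u).$$
Thus $d(a,y)\le d(b,y)$, with equality exactly when $y\in I(b,u)$. Consequently
$$I(a,u)\subseteq A\cup W,\qquad I(b,u)\subseteq B\cup W,\qquad I(a,u)\cap W=I(b,u)\cap W=:D(u). \tag{2}$$
This symmetry is what unit weights provide. It leads to an exchange property.

**Lemma 2.** *Let $u,v\in W$. Some member of $\mathcal H_{ab}$ contains $u$ but not $v$ if and only if $D(u)\cap D(v)=\emptyset$. In that case another member contains $v$ but not $u$.*

*Proof.* By $S_4$ and Lemma 1, such a member exists if and only if $I(a,u)\cap I(b,v)=\emptyset$. By (2) this intersection is $D(u)\cap D(v)$, which is symmetric in $u$ and $v$. $\square$

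Call two vertices of $W$ equivalent if no member of $\mathcal H_{ab}$ separates them, and call the equivalence classes *cells*. By Lemma 2, $u$ and $v$ share a cell exactly when $D(u)\cap D(v)\ne\emptyset$. Moreover, for any ordered pair of distinct cells, some member contains the first and avoids the second.

**Lemma 3.** *The sets $A$ and $B$ are convex, and so are $A\cup U$ and $B\cup U$ for every cell $U$. Each cell $U$ has a unique vertex $\rho$, its root, with $\rho\in D(u)$ for all $u\in U$. The set of roots is $W^*_{=ab}$.*

*Proof.* The family $\mathcal H_{ab}$ is non-empty by $S_4$. For $u\in W$, we can separate $I(a,u)$ from $b$, and $I(b,u)$ from $a$. Hence $u$ lies in some but not all members of $\mathcal H_{ab}$. It follows that $A$ is the intersection of all members, and $A\cup U$ is the intersection of those containing $U$. Both are convex, and the same holds for $B$ and $B\cup U$ by symmetry.

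Let $\rho\in U$ be closest to $a$. Any $y\in D(\rho)$ lies in $D(y)\cap D(\rho)$ and hence in $U$. Therefore $D(\rho)=\{\rho\}$, and Lemma 2 gives $\rho\in D(u)$ for all $u\in U$. In particular, $\rho$ is the only $u\in U$ with $D(u)=\{u\}$. As $\hat W_{=ab}=W$, these vertices form $W^*_{=ab}$. $\square$

Our main idea is to apply Lemma 2 at a *second* edge. Halfspaces that cut $ab$ certify that certain vertices are equidistant from the ends of that edge. The exchange property there then produces a new halfspace.

**Lemma 4.** *If two distinct cells $U,U'$ lie in a common $H\in\mathcal H_{ab}$, then $A\cup U\cup U'$ is convex.*

*Proof.* By Lemma 3 it suffices to consider $I(u,v)$ for $u\in U$ and $v\in U'$. This interval lies in $H$ and so avoids $B$. Suppose it contains a vertex $z$ of a third cell.

Let $\rho$ be the root of $U$, and let $q$ be its neighbour on a shortest path to $b$. Since $D(\rho)=\{\rho\}$, (2) gives $q\in B$. Since $\rho\in I(b,u)$, we have $u\in\rho/q$.

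Choose $H_1\in\mathcal H_{ab}$ containing $u$ but not $z$. Convexity forces $v\notin H_1$. Choose $H_2\in\mathcal H_{ab}$ containing $z$ but not $v$. Convexity of its complement forces $u\in H_2$. Thus $H,H_1,H_2$ all contain $U$ and belong to $\mathcal H_{\rho q}$.

As $v,z\in H\setminus H_1$, fact (R) gives $v,z\in W_{=\rho q}$. Apply Lemma 2 to $H_2$ at the edge $\rho q$. It yields a member of $\mathcal H_{\rho q}$ that contains $v$ but not $z$. By (R) this member also contains $u$, contradicting $z\in I(u,v)$. $\square$

Two distinct cells are in *$a$-conflict* if no member of $\mathcal H_{ab}$ contains both. They are in *$b$-conflict* if no member avoids both. A set is convex if any two of its vertices lie in a convex subset of it. Lemmas 3 and 4 therefore imply the following description.

**(C)** For a set $S$ of cells, $A\cup\bigcup S$ belongs to $\mathcal H_{ab}$ if and only if no two cells in $S$ are in $a$-conflict and no two cells outside $S$ are in $b$-conflict.

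It remains to determine the possible patterns of conflicts.

**Lemma 5.**

1. *If a cell $U$ is in $a$-conflict with $U'$ and in $b$-conflict with $U''$, then $U'=U''$.*
2. *If $U$ and $U'$ are in $b$-conflict but not in $a$-conflict, then every other cell is in $b$-conflict with $U$ or with $U'$.*

*Proof.* In the first claim, every member of $\mathcal H_{ab}$ containing $U'$ avoids $U$ and hence contains $U''$. Lemma 2 gives $U'=U''$.

For the second claim, suppose a third cell $U''$ is in $b$-conflict with neither $U$ nor $U'$. By the first claim, $U$ and $U'$ have no $a$-conflicts at all. Lemma 4 shows that the sets
$$A\cup U\cup U',\qquad A\cup U\cup U'',\qquad B\cup U\cup U'',\qquad B\cup U'\cup U''$$
are convex. Intersecting the middle two shows that $U\cup U''$ is convex.

The set $B\cup U\cup U'$ is not convex, as otherwise we could separate it from $a$. Since $B\cup U$, $B\cup U'$, and $A\cup U\cup U'$ are convex, there are $u\in U$, $v\in U'$, and $z\in A\cap I(u,v)$.

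A shortest path from $u$ to a vertex of $U''$ stays in $U\cup U''$. Let $xy$ be its first edge entering $U''$, so that $x\in U$, $y\in U''$, and $u\in x/y$. By $S_4$ there are halfspaces

- $H_1$ containing $A\cup U\cup U'$ and avoiding $B\cup U''$,
- $H_2$ containing $A\cup U$ and avoiding $B\cup U'\cup U''$, and
- $H_3$ containing $B\cup U$ and avoiding $A\cup U''$.

All three belong to $\mathcal H_{xy}$. As $v\in H_1\setminus H_2$ and $z\in H_1\setminus H_3$, both $v$ and $z$ lie in $W_{=xy}$. Now $H_2$ contains $z$ but not $v$. By Lemma 2, some member of $\mathcal H_{xy}$ contains $v$ but not $z$. It contains $u$ by (R), contradicting $z\in I(u,v)$. $\square$

We can now state the structure theorem. We write $\triangle$ for the symmetric difference.

**Theorem 6.** *Let $ab$ be an edge of an unweighted $S_4$ graph. There are a halfspace $C\in\mathcal H_{ab}$, called the centre, a partition of $W$ into blocks, and a partition of the set of blocks into bundles such that*
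$$\mathcal H_{ab}=\Big\{\,C\,\triangle\,\bigcup S\ \Big|\ S\text{ is a subset of one bundle}\Big\}.$$
*Each block consists of one or two cells. If there is more than one bundle, then $C=A$ or $C=A\cup W$.*

For $W=\emptyset$ we use a single empty bundle.

*Proof.* Suppose first that the $a$-conflicts and the $b$-conflicts coincide. By Lemma 5(1), the conflicting pairs are disjoint. By (C), the members of $\mathcal H_{ab}$ arise by choosing one cell from each conflicting pair and any set of the remaining cells. Take as blocks the unions of the pairs and the remaining cells. Put all blocks into one bundle and let $C$ be any member.

Otherwise, by symmetry, some $U,U'$ are in $b$-conflict but not in $a$-conflict. By Lemma 5(1), neither has an $a$-conflict. By Lemma 5(2), every cell is in $b$-conflict with $U$ or $U'$. Applying Lemma 5(1) again shows that no cell has an $a$-conflict.

Lemma 5(2) now applies to every conflicting pair. It says that "equal or not in conflict" is an equivalence relation on the cells. Take the cells as blocks, the equivalence classes as bundles, and $C=A\cup W$. The formula follows from (C). In the symmetric case we obtain $C=A$. $\square$

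For the rest of the paper we fix this decomposition for one orientation of each edge. For the other orientation we keep the blocks and bundles and complement the centre.

### 3.2 Tight bounds on the query complexity

Let $\kappa(ab)$ be the number of blocks at $ab$, and let $\kappa(G)=\max_{ab\in E}\kappa(ab)$. By Lemma 3 and Theorem 6,
$$w(G)/2\le\kappa(G)\le w(G).$$

**Theorem 7.** *For every unweighted $S_4$ graph $G$,*
$$\max\{h(G),\lceil\log d(G)\rceil,\kappa(G)\}\ \le\ \mathrm{qc}(G)\ \le\ h(G)+\lceil\log d(G)\rceil+\kappa(G).$$
*In particular, $h(G)+\lceil\log d(G)\rceil+w(G)\le4\,\mathrm{qc}(G)$. Identifying a member of $\mathcal H_{ab}$ takes exactly $\kappa(ab)$ queries in the worst case.*

*Proof.* One query per block identifies a member of $\mathcal H_{ab}$. Conversely, let the target be the centre $C$. For each block $Z$, the set $C\triangle Z$ is also in $\mathcal H_{ab}$, so the learner must query a vertex of $Z$. This proves the last claim and $\mathrm{qc}(G)\ge\kappa(G)$.

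The remaining steps follow Thiessen and Gärtner [2021]. For the upper bound, query a minimum hull set. If its labels agree, all labels agree. Otherwise, binary search on a shortest path finds an edge $ab$ such that the target is in $\mathcal H_{ab}$, and $\kappa(ab)$ further queries suffice.

If the target is $V$, the queried vertices must form a hull set, since otherwise a smaller halfspace contains them all. Finally, each edge of a shortest path of length $d(G)$ is cut by some halfspace, and no halfspace cuts two of them. Hence there are at least $d(G)$ halfspaces, and $\lceil\log d(G)\rceil$ queries are necessary. $\square$

The Radon number becomes the right parameter under a second property of Euclidean space. A convexity is *join-hull commutative* if
$$\sigma(X\cup\{u\})=\bigcup_{y\in X}\sigma(\{u,y\})$$
for all non-empty convex sets $X$ and all points $u$. This is equivalent to the Peano axiom [Calder, 1971]. The $S_4$ graphs with this property are called *Pasch–Peano graphs*.

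**Lemma 8.** *In a Pasch–Peano graph, every edge has a single bundle.*

*Proof.* Let $U,U'$ be in $b$-conflict, and choose $u\in U$ and $v\in U'$. By $S_4$ we have $a\in\sigma(\{b,u,v\})$. Join-hull commutativity and Lemma 1 give $y\in I(b,v)$ with $a\in I(u,y)$. By (2),
$$d(u,y)\le d(u,b)+d(b,y)\le d(u,a)+d(a,y)=d(u,y).$$
Thus $b\in I(u,y)$ and $y\in D(v)\subseteq U'$, so $U,U'$ are also in $a$-conflict. By symmetry the two kinds of conflict coincide. This is the first case in the proof of Theorem 6. $\square$

**Corollary 9.** *For every Pasch–Peano graph, $\mathrm{qc}(G)\le h(G)+\lceil\log d(G)\rceil+r(G)-1$.*

*Proof.* Choose one vertex from each block of a bundle. Every bipartition of these vertices is realised by a halfspace, so none is a Radon partition. Hence a bundle has at most $r(G)-1$ blocks. Apply Lemma 8 and Theorem 7. $\square$

### 3.3 Embeddings into $\ell_1$

A map $\varphi:V\to\ell_1$ has *distortion* at most $t$ if, for some $c>0$ and all $x,y$,
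$$c\,d(x,y)\le\|\varphi(x)-\varphi(y)\|_1\le c\,t\,d(x,y).$$
The *cut* $\delta(X)$ is the set of edges with exactly one end in $X$. Cuts are closed under symmetric difference, because $\delta(X)\triangle\delta(Y)=\delta(X\triangle Y)$. A cut separates $x$ and $y$ exactly when it contains an odd number of edges of an $x$-$y$-path. Given cuts with non-negative weights, the total weight separating $x$ and $y$ is an $\ell_1$ distance, with one coordinate per cut.

A *convex cut* is the cut of a halfspace other than $\emptyset$ and $V$. It contains at most one edge of any shortest path. Each bundle at an edge $e$ defines a *cube at $e$*, consisting of the cuts $\delta(C\triangle\bigcup S)$ for all subsets $S$ of the bundle. The cubes at $e$ together comprise exactly the convex cuts containing $e$. Let $N(e)\ge1$ be the number of these cuts.

Give each convex cut $K$ the weight $\mu(K)=1/|\mathcal K|$, where $\mathcal K$ is a largest cube, at any edge, that contains $K$.

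**Lemma 10.** *Every cube has total weight at most $1$. For every edge $f$, the convex cuts containing $f$ have total weight at least $1/2$.*

*Proof.* The first claim follows from the definition. The cut $\delta(C\triangle\bigcup S)$ is the symmetric difference of $\delta(C)$ and the cuts $\delta(Z)$ with $Z\in S$. Whether it contains $f$ is therefore an affine function of $S$ over $\mathbb F_2$. Hence

$$f\text{ lies in none, exactly half, or all of the cuts of any cube.} \tag{3}$$

If $f\in K\in\mathcal K$, it follows that $N(f)\ge|\mathcal K|/2$. So each of the $N(f)$ convex cuts containing $f$ has weight at least $1/(2N(f))$. $\square$

These weights may stretch an edge with many bundles by an unbounded factor. We repair this using cuts that need not be convex. Call $\delta(C)$ a *hub* if $C$ is the centre at an edge with at least three bundles. Two cuts *meet* if they share an edge.

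**Lemma 11.** *Distinct hubs do not meet. If $f$ is an edge of a hub $K_0$, then the convex cuts that meet $K_0$ but do not contain $f$ have total weight at most $3/2$.*

*Proof.* Let $K_0=\delta(C)$ arise at the edge $ab$, oriented so that $C=a/b$. Take blocks $U_1,U_2,U_3$ from three different bundles. Each $C\cup U_i$ is a halfspace, whereas $C\cup U_i\cup U_j$ is not a halfspace for $i\ne j$. As $C\cup U_i$ is connected, some edge $e_i\in K_0$ joins $C$ to $U_i$.

Consider any edge $cx\in K_0$ with $c\in C$. Choose $i\ne j$ with $x\notin U_i\cup U_j$. The halfspaces $C$, $C\cup U_i$, and $C\cup U_j$ belong to $\mathcal H_{cx}$. Let $S$, $S_i$, and $S_j$ be the sets of blocks representing them at $cx$.

These three sets do not lie in one bundle, since otherwise $S\triangle S_i\triangle S_j$ would represent $C\cup U_i\cup U_j$. So $cx$ has more than one bundle, and all its blocks lie on the same side of its centre. Halfspaces represented by non-empty subsets of different bundles are therefore incomparable under inclusion. If $S$ were non-empty, the inclusions $C\subseteq C\cup U_i$ and $C\subseteq C\cup U_j$ would put $S_i$ and $S_j$ into the bundle of $S$. Hence $S=\emptyset$.

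We conclude that $C$ is the centre at $cx$, that all blocks at $cx$ lie outside $C$, and that $U_i$ and $U_j$ are unions of blocks from two different bundles. In particular, each edge of a hub determines that hub, which proves the first claim.

Every member of $\mathcal H_{cx}$ avoids $U_i$ or $U_j$, so its cut contains $e_i$ or $e_j$. Since $cx$ was arbitrary, every convex cut meeting $K_0$ contains one of $e_1,e_2,e_3$.

Now write $f=cx$ with $c\in C$, and fix $i$. As shown above, the convex cuts containing $e_i$ have the form $\delta(C\cup\bigcup S')$, with $S'$ inside a bundle at $e_i$. Such a cut omits $f$ only if $S'$ includes the block containing $x$. These cuts make up at most half of a single cube, so their weight is at most $1/2$. Summing over $i$ finishes the proof. $\square$

**Theorem 12.** *Every unweighted $S_4$ graph embeds into $\ell_1$ with distortion at most $7$.*

*Proof.* For a convex cut $K$, let $K^*$ be the symmetric difference of $K$ and all hubs that meet $K$. This is again a cut, possibly empty. Use one coordinate of weight $\mu(K)$ for each $K^*$, and one further coordinate of weight $2$ for each hub. Let $d'$ be the resulting $\ell_1$ distance. We show that $d/2\le d'\le7d/2$.

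For the upper bound it suffices to consider an edge $f$. If $f$ lies in no hub, then $f\in K^*$ exactly when $f\in K$. Such an edge has at most two bundles, so its $d'$-length is at most $2$ by Lemma 10. If $f$ lies in a hub $K_0$, then $f\in K^*$ exactly when $K$ meets $K_0$ and omits $f$. By Lemma 11 its $d'$-length is at most $2+3/2$.

For the lower bound, take a shortest $x$-$y$-path with $\ell$ edges, of which $s$ lie in hubs. These edges lie in $s$ distinct hubs, which contribute $2s$ to $d'(x,y)$.

Consider the convex cuts containing one of the other $\ell-s$ edges. Each contains exactly one edge of the path, so by Lemma 10 their total weight is at least $(\ell-s)/2$. By Lemma 11, those that meet one of the $s$ hubs have total weight at most $3s/2$. For every remaining cut $K$, the cuts $K$ and $K^*$ agree on the path, so $K^*$ separates $x$ and $y$. Therefore
$$d'(x,y)\ \ge\ 2s+\frac{\ell-s}{2}-\frac{3s}{2}\ =\ \frac{\ell}{2}.\qquad\square$$

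Under join-hull commutativity the weights $\mu$ need no repair.

**Theorem 13.** *Every Pasch–Peano graph embeds isometrically into $\ell_1$.*

*Proof.* By Lemma 8, the convex cuts containing a given edge form one cube. Let $e=ab$ and $f=uv$ lie in a common convex cut. By (3), $f$ lies in half or all of the convex cuts containing $e$.

It lies in all of them exactly when every member of $\mathcal H_{ab}$ separates $u$ and $v$. This happens if one of $u,v$ is in $a/b$ and the other is in $b/a$. The only alternative is that $u,v$ lie in cells that are in both kinds of conflict. But then, as $\{u,v\}$ is convex,
$$a\in\sigma(\{b,u,v\})=I(b,u)\cup I(b,v),$$
contradicting (2). So the fraction is $1$ if
$$|d(a,v)+d(b,u)-d(a,u)-d(b,v)|=2,$$
and it is $1/2$ otherwise.

This condition is symmetric in $e$ and $f$. Counting the convex cuts that contain both edges in two ways gives $N(e)=N(f)$. Thus $\mu(K)=1/N(e)$ whenever $e\in K$, and the convex cuts containing any edge have total weight exactly $1$. A convex cut separates $x$ and $y$ precisely when it contains an edge of a fixed shortest $x$-$y$-path, and it then contains only one. The total weight separating $x$ and $y$ is therefore $d(x,y)$. $\square$

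A finite graph embeds isometrically into $\ell_1$ if and only if it is an isometric subgraph of a Cartesian product of halved cubes and cocktail-party graphs [Shpectorov, 1993]. Every Pasch–Peano graph thus has this form. Table 1 summarises the results.

Table 1: Results for unweighted graphs. The query bounds hold on each individual graph.

| graph family | halfspaces cutting an edge | $\mathrm{qc}(G)$ | $\ell_1$ distortion |
|---|---|---|---|
| $S_4$ | cubes sharing one point | $\Theta(h(G)+\log d(G)+w(G))$ | at most $7$ |
| Pasch–Peano | one cube | $\Theta(h(G)+\log d(G)+r(G))$ | $1$ |

### 3.4 Computational aspects

An $S_4$ graph can have exponentially many halfspaces, as complete graphs show. Theorem 6 lets us work with all of them without listing them.

**Proposition 14.** *On unweighted $S_4$ graphs, the following can be done in polynomial time:*

1. *computing the decomposition of Theorem 6 for every edge;*
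2. *minimising $\sum_{v\in H}c(v)$ over all halfspaces $H$, for any $c:V\to\mathbb Q$, which includes empirical risk minimisation;*
3. *counting the halfspaces consistent with a partial labelling;*
4. *identifying an unknown halfspace with $\mathcal O\big(h(G)(r(G)+\log n)+\kappa(G)\big)$ queries.*

*Proof.* The sets $D(u)$, and hence the cells, can be read off the distance matrix. By Lemma 4 and $S_4$, two cells $U,U'$ are in $a$-conflict exactly when $A\cup U\cup U'$ is not convex. The $b$-conflicts are found likewise. This proves the first claim.

For the second, consider each oriented edge and each of its bundles. Start at the centre and flip those blocks of the bundle that lower the cost. Return the best of these halfspaces, $\emptyset$, and $V$.

For the third, order the vertices as $v_1,\dots,v_n$ so that each $v_j$ with $j>1$ has an earlier neighbour. Classify the halfspaces other than $\emptyset$ and $V$ by the label of $v_1$ and the first $v_j$ with a different label. Each class consists of the members of one $\mathcal H_{ab}$ that satisfy a partial labelling. Within a bundle, the number of consistent members is a product over the blocks. Different bundles share only the centre.

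For the fourth, note that the hull sets are exactly the sets that intersect every non-empty halfspace. A bundle has fewer than $r(G)$ blocks, as in Corollary 9, so there are at most $n^32^{r(G)}$ halfspaces. By the third claim we can run the greedy hitting set algorithm on them. Its approximation ratio is at most $1+\ln(n^32^{r(G)})$ [Chvátal, 1979]. Use the resulting hull set in the proof of Theorem 7. $\square$

## 4 Discussion

In this section, we examine the assumptions and relate the results to previous work.

**Limits of the results** The following examples serve only to delimit the theorems, and we claim no novelty for them. They are verified in the supplementary section.

**Proposition 15.** *For every $k\ge4$ there are*

1. *an unweighted $S_4$ graph with $3k+1$ vertices, treewidth at most $3$, $h(G)\le3$, $r(G)\le8$, and $\mathrm{qc}(G)\ge k$, which has no isometric embedding into $\ell_1$;*
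2. *an unweighted $S_3$ graph with $w(G),r(G)\ge k$ and $\mathrm{qc}(G)\le3+\lceil\log k\rceil$;*
3. *a weighted $S_4$ graph with $w(G)\ge k$ and $\mathrm{qc}(G)\le4+\lceil\log k\rceil$.*

By the first example, Corollary 9 and Theorem 13 do not extend to all $S_4$ graphs. By the other two, the tightness of the upper bound in (1) needs both $S_4$ and unit weights.

The first example also contradicts the treewidth bound in Corollary 6 of Thiessen and Gärtner [2021]. Its proof assumes that small treewidth excludes large $K_{2,k}$ minors, but $K_{2,k}$ has treewidth two. We do not use that corollary.

Theorem 12 needs unit weights as well. Adding $1$ to all non-zero distances of a graph gives a weighted complete graph in which every set is convex. This graph is $S_4$, and its distances have changed by a factor of at most two. Starting from a bounded-degree expander, it requires distortion $\Omega(\log n)$ [Linial et al., 1995].

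**Decompositions of halfspaces** The closest precedent for Theorem 6 is the shadow-cell decomposition of Bressan et al. [2025], which gives active learning and risk minimisation algorithms for *monophonic* halfspaces. These are closed under induced paths and form a subclass of the geodesic ones. The plan of fixing a cut edge and describing the remaining choices by a 2-SAT formula comes from that line of work; see also Chepoi [2024].

Nair [2026] carried this plan out for geodesic halfspaces of weakly bridged, pseudo-modular, and matroid basis graphs. These classes satisfy the triangle condition, which already fails in the five-cycle, an $S_4$ graph. Our argument uses the exchange property at a second edge instead, and it determines the solutions of the formula explicitly. Seiffarth et al. [2019] showed that a consistent halfspace can be found greedily under $S_4$, while the problem is NP-hard in general. Glantz and Meyerhenke [2017] enumerate the convex cuts of bipartite and plane graphs.

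**Separation and embeddings** Bipartite $S_3$ graphs are the isometric subgraphs of hypercubes [Djoković, 1973, Bandelt, 1989]. Weakly modular $S_4$ graphs are the weakly median graphs [Chepoi, 1994], which embed isometrically into $\ell_1$ [Bandelt and Chepoi, 2000]. Building embeddings from convex cuts is a standard method [Deza and Laurent, 1997]. To our knowledge, Theorem 12 is the first constant-distortion embedding of all $S_4$ graphs, and Theorem 13 the first isometric embedding of all Pasch–Peano graphs.

## 5 Conclusion and Future Work

We showed that the halfspaces cutting an edge of an unweighted $S_4$ graph form cubes with a common centre. This determines the query complexity of every such graph up to a factor of three, gives $\ell_1$ embeddings of constant distortion, and makes optimisation over halfspaces tractable.

We do not know the optimal constant in Theorem 12, or whether unweighted $S_3$ graphs also embed with constant distortion. For unweighted $S_3$ graphs and weighted $S_4$ graphs, Proposition 15 shows that a characterisation of the query complexity needs a parameter other than $w(G)$.

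## Supplementary: Proof details

*Proof of Proposition 15(1).* Take two paths $p_0\dots p_k$ and $q_1\dots q_k$, called *rows*. Add vertices $u_1,\dots,u_k$, with $u_i$ adjacent to $p_{i-1}$, $p_i$, and $q_i$. The bags $\{p_{i-1},p_i,u_i,q_i\}$ and $\{p_i,q_i,q_{i+1}\}$ show that the treewidth is at most $3$.

*Shortest paths.* Give $u_i$ and $q_i$ position $i$, and give $p_i$ position $i+\frac12$. The length of a path is the total variation of its position, plus $\frac12$ for each $u$-$p$ edge and $1$ for each $u$-$q$ edge. For any two ends, a path that is monotone in position attains the least possible extra cost. Hence the shortest paths are the monotone paths of the following kinds:

- between two vertices of one row, along that row;
- between $u_i$ and a row vertex, directly into that row and along it;
- between $u_i$ and $u_j$, through the $p$-row;
- between the rows, through any one $u_i$ positioned between the ends.

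Let $Q=\{q_1,\dots,q_k\}$. Then $Q$, each $Q\cup\{u_i\}$, and each set given by a threshold on the position are halfspaces.

*Separation.* The *range* of a non-empty set is the real interval spanned by its positions. By the list above, a convex set that meets a row contains every vertex of that row in its range. A convex set that meets both rows contains all vertices in its range. This range has length at least $\frac12$, so no edge jumps over it.

Let $X,Y$ be disjoint non-empty convex sets. If their ranges are disjoint, a threshold separates them. Assume the ranges intersect. As convex sets are connected, neither set meets both rows.

Suppose both meet the same row. Their ranges then share no position of that row, so they share a single point, which is an end of both. Each set has a vertex at this position lying in neither row. So they share some $u_i$, a contradiction.

We may therefore assume that $X$ avoids the $p$-row and $Y$ avoids $Q$. Then $X$ contains at most one $u_i$, and the halfspace $Q\cup X$ avoids $Y$. Hence the graph is $S_4$.

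*Parameters.* The set $\{p_0,p_k,q_1\}$ is a hull set. Three vertices of one row have a Radon partition, and so do any four of the $u_i$. Thus $r(G)\le8$. With target $Q$, every $u_i$ must be queried, so $\mathrm{qc}(G)\ge k$.

*Embedding.* An isometric embedding into $\ell_1$ writes $d$ as a positive combination of cuts [Deza and Laurent, 1997]. All these cuts are convex, because lengths add along shortest paths. In the triangle $u_ip_{i-1}p_i$, the cuts separating $u_i$ from both other vertices have total weight $\frac12$. A halfspace that contains $u_i$ but neither $p_{i-1}$ nor $p_i$ avoids the $p$-row and, by (R), contains $Q$. It therefore equals $Q\cup\{u_i\}$. The edge $u_1q_1$ then has length at least $(k-1)/2>1$, a contradiction. $\square$

*Proof of Proposition 15(2).* Take the Johnson graph on the $k$-subsets of $\{1,\dots,2k\}$, with $d(X,Y)=|X\setminus Y|$. Like every matroid basis graph, it is $S_3$ [Chepoi, 2024]. Its diameter is $k$, and two complementary subsets form a hull set. It has cliques of size $k+1$, so $r(G)\ge k$.

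By symmetry, consider an edge with $a=T\cup\{1\}$ and $b=T\cup\{2\}$. The ray $a/b=\{X\mid1\in X,\ 2\notin X\}$ is convex, and so is $b/a$. Thus all $2k-2$ common neighbours of $a$ and $b$ lie in $W^*_{=ab}$. They have the form $T\cup\{j\}$ or $(T\setminus\{i\})\cup\{1,2\}$.

The interval between two common neighbours of different forms contains $a$ and $b$, so every member of $\mathcal H_{ab}$ separates them. One query therefore determines the labels of all common neighbours. Each $X\in W_{=ab}$ contains both or neither of $1$ and $2$, so $I(a,X)\cap I(b,X)$ contains a common neighbour. That neighbour has the same label as $X$. Hence $\mathrm{qc}(G)\le2+\lceil\log k\rceil+1$. $\square$

*Proof of Proposition 15(3).* Take a path on $k$ vertices with unit weights. Add vertices $a$ and $b$, joined to each other and to every path vertex by edges of weight $k$. A set is convex exactly when its intersection with the path is a possibly empty subpath, so the graph is $S_4$. All $k$ path vertices lie in $W^*_{=ab}$. Querying $a$, $b$, and both ends of the path, followed by binary search, identifies any halfspace. $\square$
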